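# Online Learning to Rank with Top-k Feedback on Random Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

In online ranking with top-$k$ feedback, a learner orders $m$ documents, is scored on the whole list, and sees only the first $k$ relevance labels. For a fixed list, the minimax regret over $T$ rounds is known to be $\Theta(T^{2/3})$ under DCG and PairwiseLoss when $k\le m-2$, and $\Theta(T)$ under NDCG, AP and AUC when $k=1$. We determine how far these rates improve when the documents are independent draws from an unknown distribution. With $h=m-k\ge4$ hidden labels, the minimax regret against $N$ rankers is
$$\Theta\big(T^{\alpha}(\log N)^{1-\alpha}\big),\qquad \alpha=\frac{2h-2}{3h-1},$$
for all five measures. At $h=3$ it is $\Theta(\sqrt{T\log T})$ for fixed $N$. Relevance may be adversarial for DCG and PairwiseLoss. For the normalized measures it is stationary, but none of the rankers need be optimal. The lower bound covers every monotone measure and already holds for two linear rankers in the plane. Every rational number in $(1/2,2/3)$ is the exact exponent of a truncated DCG.

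**Keywords:** Learning to Rank, Online Learning, Partial Monitoring, Minimax Lower Bounds, Stochastic Contexts

## 1 Introduction

Learning to rank relies on relevance judgments, which are expensive. Chaudhuri and Tewari (2017) introduced an online model in which a system is evaluated on an entire ranked list but obtains judgments only for its top $k$ items. They studied a *non-contextual* setting, where the list never changes, and a *contextual* setting, where an adversary composes each list. In both, a poor item may always be accompanied by better ones. The system can then learn about it only by paying to show it at the top.

**Random documents:** Consider instead a retailer that ranks $m$ products sampled from a large catalogue. Occasionally the sample consists almost entirely of poor products, and one of them is judged at no cost. Independent documents are the usual assumption in the statistical theory of ranking (Clémençon et al., 2008; Wang et al., 2013). We ask how much this assumption is worth under top-$k$ feedback, first for unnormalized measures and then for normalized ones.

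**Unnormalized measures:** For a fixed list, Chaudhuri and Tewari (2017) proved an $O(T^{2/3})$ bound under DCG and PairwiseLoss, tight at $k=1$. They obtained the same upper bound for three convex surrogates in the contextual setting. Zhang and Tewari (2023) showed that the fixed-list rate is $\Theta(T^{2/3})$ for all $k\le m-2$ and $\Theta(\sqrt T)$ otherwise. Finite partial monitoring games admit no rate in between (Bartók et al., 2014), although Lattimore (2022) constructed games with infinitely many outcomes that do. Random contexts are known to supply free exploration under diversity or observability conditions (Bastani et al., 2021; Kirschner et al., 2020). We place no such condition on the document distribution.

**Our contributions:** We find the minimax regret of every positional measure, for every $k$, up to factors independent of $T$ and $N$ (Theorems 2 and 4). For DCG and PairwiseLoss the dependence on $T$ is as follows.

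| $m-k$ | $0,1$ | $2$ | $3$ | $4$ | $5$ | $h\ge4$ |
|---|---|---|---|---|---|---|
| Fixed list (known) | $\sqrt T$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| Random documents | $\sqrt T$ | $\sqrt T$ | $\sqrt{T\log T}$ | $T^{6/11}$ | $T^{4/7}$ | $T^{(2h-2)/(3h-1)}$ |

To see the source of the exponent, suppose two rankers disagree only within the worst $u$-fraction of documents, whose mean relevances differ by $\Delta$. The wrong ranker loses when two such documents meet, for a total of $Tu^2\Delta$. A free judgment needs $h+1$ of them in one list, which happens about $Tu^{h+1}$ times. Telling the rankers apart takes $\Delta^{-2}$ judgments. The hardest instance makes these three quantities equal.

The matching algorithm weights each label by its probability of being observed, averaged over the rest of the list. This idea comes from work on stochastic action sets and cross-learning (Neu and Valko, 2014; Balseiro et al., 2019; Schneider and Zimmert, 2023). We add exploration aimed only at documents of low quantile, and we prove that uniform exploration gives a worse exponent.

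**Normalized measures:** Chaudhuri and Tewari (2017) showed that NDCG, AP and AUC force linear regret under top-1 feedback. Their proof exploits dependence between the labels in a list. With independent documents and stationary relevance, sublinear regret is easy to obtain, but the optimal rate is less clear. A label at the very bottom still changes the normalizer, and so affects the comparison of rankers that differ only at the top.

**Our contributions:** We show that, for stationary relevance and $m-k\ge3$, the three normalized measures have exactly the rate of DCG (Theorem 7). The learner first builds a ranker outside the given class, using the game-based method for omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). We prove that each competitor is either worse than this ranker or so close to it that the measure can be linearized.

All bounds concern the ranking measures themselves, not surrogates. They are statistical results for fixed $m$: the constants can be exponential in $m$, and the algorithms enumerate the rankers.

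Section 2 gives the lower bound and treats unnormalized measures. Section 3 treats normalized measures, and Section 4 lists open questions.

## 2 Online Ranking with Random Documents: Lower Bound and Unnormalized Measures

Appendix A contains the proofs omitted from this section.

### 2.1 Notation and Preliminaries

An oblivious adversary secretly chooses a distribution $\mu$ on a document space $\mathcal X$ and functions $\eta_1,\dots,\eta_T:\mathcal X\to[0,1]$. It is *stationary* if all $\eta_t$ equal one function $\eta$. In round $t$, $m$ documents are drawn independently from $\mu$. Each document $x$ receives an independent label $y\in\{0,1\}$ with mean $\eta_t(x)$. The learner sees the documents, displays any ranking of them, and observes the labels in the first $k$ positions. It gains $M(r)\in[0,1]$, where $r\in\{0,1\}^m$ lists the labels in displayed order.

A *ranker* $f:\mathcal X\to\mathbb R$ sorts documents by decreasing score. Ties are broken by independent uniform numbers, which we regard as part of the documents. The *quantile* $u_f(x)$ is the probability that $f$ ranks a fresh document below $x$. It is uniform on $[0,1]$ when $x\sim\mu$. The regret against a known class $\mathcal F$ is
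$$\sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(\text{gain of } f\text{ in round }t-\text{gain of the learner in round }t\big).$$
Unless stated otherwise, $|\mathcal F|\le2^L$ with $1\le L\le T$. Moving the supremum inside the expectation then adds $O(\sqrt{TL})$ and changes no result. The *minimax regret* is the best worst-case regret a learner can guarantee, for the hardest class of this size. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $M$ and $k$.

Besides the inequalities of Bernstein and Azuma, we use three standard facts.

* **DKW** (Massart, 1990). The empirical distribution function of $\ell$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2\ell\varepsilon^2}$.
* **Bretagnolle–Huber** (see Lattimore and Szepesvári, 2020). For every event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
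* **Exponential weights** (see Cesa-Bianchi and Lugosi, 2006). Let $G_t\in\mathbb R^N$, $\zeta\|G_t\|_\infty\le1$ and $p_t(f)\propto\exp(\zeta\sum_{s<t}G_s(f))$. Then, for every $f$,
$$\sum_t\big(G_t(f)-\langle p_t,G_t\rangle\big)\le\frac{\ln N}{\zeta}+\zeta\sum_t\langle p_t,G_t^2\rangle.\tag{1}$$

### 2.2 Ranking Measures

For $1\le j<m$, the *swap gains at cut $j$* are
$$S(r',r'')=M(r',1,0,r'')-M(r',0,1,r''),\qquad r'\in\{0,1\}^{j-1},\ r''\in\{0,1\}^{m-j-1}.$$
Cut $j$ is *active* if one of its swap gains is positive. We call $M$:

* *monotone* if no swap gain is negative and some cut is active;
* *strict* if every swap gain is positive;
* *positional* if it is monotone and equals $\sum_jw_jr_j$ plus a function of $\sum_jr_j$.

We negate losses and rescale all measures to $[0,1]$.

**DCG, PairwiseLoss and Precision@n:** DCG has $w_j=1/\log_2(1+j)$. PairwiseLoss counts misordered pairs and equals $\sum_jjr_j$ minus a function of $\sum_jr_j$. Both are positional and strict. DCG@$n$ sets the DCG weights beyond position $n$ to zero, and Precision@$n$ has $w_j=\mathbb 1(j\le n)$. These are positional for $n<m$.

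**NDCG, AUC and AP:** NDCG and AUC divide DCG and PairwiseLoss by functions of $\sum_jr_j$, and $AP(r)=(\sum_jr_j)^{-1}\sum_{i\le j}r_ir_j/j$. All three are strict, under any convention for constant label vectors.

**The rate:** For monotone $M$, let $n$ be the last active cut, and let $\kappa$ be the first active cut that is at least $\min(k,n)$. Put
$$a=m-n,\qquad h=m-\kappa,$$
so that $1\le a\le h$. A strict measure with $k<m$ has $a=1$ and $h=m-k$. Define
$$\rho(T,L)=\begin{cases}\sqrt{TL},&h\le2a,\\[2pt] \sqrt{TL\ln(eT/L)},&h=2a+1,\\[2pt] T^{\alpha}L^{1-\alpha}\ \text{ with }\ \alpha=\dfrac{2h-2a}{3h-2a+1},&h\ge2a+2.\end{cases}$$

Given a ranking of a list, its *deficit* $\mathrm{Def}_j\ge0$ is the sum of the $j$ largest label means minus the sum of the means in the first $j$ positions.

**Lemma 1.** *Let $M$ be monotone, and fix a list with independent labels. The expected gain of a ranking falls short of that of sorting by the means by an amount between $0$ and $\sum_{j\text{ active}}\mathrm{Def}_j$. If all means lie in $[1/4,3/4]$, the shortfall is $\asymp\sum_{j\text{ active}}\mathrm{Def}_j$.*

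**Proof.** Sort the ranking by adjacent swaps, each correcting an inversion. Suppose a swap at cut $j$ exchanges two means that differ by $e>0$. It lowers $\mathrm{Def}_j$ by $e$, leaves the other deficits unchanged, and raises the expected gain by $e\,\mathbb ES(r',r'')$. This expectation lies in $[0,1]$ and vanishes at inactive cuts. If the means lie in $[1/4,3/4]$, every $(r',r'')$ has probability at least $4^{-m}$, so the expectation is $\gtrsim1$ at active cuts. ∎

### 2.3 Minimax Regret Lower Bound

**Theorem 2.** *For each integer $d\ge1$ there are a distribution $\mu$ on the unit ball of $\mathbb R^{d+1}$ and a class $\mathcal F$ of $2^d$ linear rankers with the following property. For every monotone $M$, every $k$ and every $T\ge d$, each learner has regret $\gtrsim\rho(T,d)$ against some stationary adversary. This holds even if the learner knows $\mu$ and some member of $\mathcal F$ sorts by $\eta$.*

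**Proof.** *The game.* A document has a *level* $j\ge1$, drawn with probability $2^{-j}$, a uniform *block* $b\in\{1,\dots,d\}$, and a uniform sign $s$, all independent. Its feature vector is $4^{-j}(1,se_b)$. For $\theta\in\{\pm1\}^d$, the ranker $f_\theta$ has weights $(1,\theta/2)$, so its score is $4^{-j}(1+s\theta_b/2)$. It lists smaller levels first and, within a level, prefers $s\theta_b=1$.

Choose $K$ consecutive *contested* levels $j_0,\dots,j_0+K-1$ with $j_0\ge2$, and put $\beta=1/(2K+2)$. Let $c_j=3/4$ for $j<j_0$, let $c_j=3/4-(j-j_0+1)\beta$ on contested levels, and let $c_j=1/4$ afterwards. Choose $0<\Delta_j\le\beta/4$ on contested levels and $\Delta_j=0$ elsewhere. Write $\Delta_*=\max_j\Delta_j$ and set
$$\eta_\theta(j,b,s)=c_j+\Delta_js\theta_b\in[1/4,3/4].$$
The mean of a contested document differs by at least $\beta/2$ from every mean on another level, and $f_\theta$ sorts by $\eta_\theta$. Let $\bar R$ be the learner's regret averaged over uniform $\theta$.

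*Information.* Let $P_\theta$ be the law of everything the learner sees, including its own random choices. Let $I_b(\theta)$ be the divergence $\mathrm{KL}(P_\theta\|P_{\theta'})$, where $\theta'$ flips coordinate $b$. By the chain rule, $I_b(\theta)$ is the expected sum of Bernoulli divergences over the revealed documents of block $b$. Flipping several coordinates adds the corresponding terms. A revealed document of level $j$ contributes $O(\Delta_j^2)$. Write $\bar I$ for the average of $\sum_bI_b(\theta)$ over $\theta$. We always have $\bar I\lesssim T\Delta_*^2$.

Suppose now that $h>a$, which implies $k\le\kappa<n$. When a document of contested level $j$ is revealed, there are two cases.

* At most $\kappa-1$ documents in the list have level below $j$. Then at least $h+1$ have level $j$ or more. Such a list has probability $O(2^{-j(h+1)})$.
* At least $\kappa$ documents have level below $j$. The revealed document occupies one of the first $\kappa$ positions, so $\mathrm{Def}_\kappa\ge\beta/2$.

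Cut $\kappa$ is active, so Lemma 1 charges the second case to the regret. Therefore
$$\bar I\lesssim T\sum_j2^{-j(h+1)}\Delta_j^2+\frac{\Delta_*^2}{\beta}\bar R\qquad\text{if }h>a.\tag{2}$$

*Loss.* For contested $j$, let $E_j$ be the event that the list has $n-1$ documents of level below $j$, two of level $j$, and $a-1$ of level above $j$. These events are disjoint, and $\Pr(E_j)\gtrsim2^{-j(a+1)}$. On $E_j$, say that the learner *errs* if the two documents of level $j$ have different means and the worse one is displayed first. An error forces $\mathrm{Def}_n\ge2\Delta_j$.

Fix a round and a list in $E_j$, with level-$j$ documents $(j,b,s)$ and $(j,b',s')$. Flipping the set of coordinates $\{b,b'\}$ is an involution on those $\theta$ with $s\theta_b\ne s'\theta_{b'}$, and it reverses the correct order of the pair. The current list is independent of the past. By Bretagnolle–Huber, the error probability averaged over $\theta$ is thus at least
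$$\tfrac14\,\mathbb E_\theta\big[\mathbb 1(s\theta_b\ne s'\theta_{b'})\,e^{-I_b(\theta)-I_{b'}(\theta)}\big].$$
Given $E_j$, the blocks and signs are independent and uniform. The indicator averages to $1/2$ over the signs, so Jensen's inequality bounds the average error probability below by $\frac18e^{-2\bar I/d}$. Since cut $n$ is active,
$$\bar R\gtrsim Ae^{-2\bar I/d},\qquad\text{where } A=T\sum_j2^{-j(a+1)}\Delta_j.\tag{3}$$

*Parameters.* First take $K=1$, $j_0=2$ and $\Delta_*=\frac1{16}\sqrt{d/T}$. Then $\bar I\lesssim d$, so $\bar R\gtrsim\sqrt{Td}$. This proves the theorem when $h\le2a$, and also whenever $T/d$ is bounded.

In the remaining cases it suffices to arrange
$$A\asymp\rho(T,d),\qquad T\sum_j2^{-j(h+1)}\Delta_j^2\lesssim d,\qquad \Delta_*^2A/\beta\lesssim d.\tag{4}$$
Indeed, either $\bar R\ge A$, or (2) gives $\bar I\lesssim d$ and then (3) gives $\bar R\gtrsim A$.

If $h\ge2a+2$, take $K=1$ and choose $j_0\ge2$ with $u=2^{-j_0}\asymp(d/T)^{1/(3h-2a+1)}$. Put $\Delta_*=u^{h-a}/16$. Then $A\asymp Tu^{h+1}\asymp\rho(T,d)$. The other two quantities in (4) are both $\asymp Tu^{3h-2a+1}\asymp d$.

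If $h=2a+1$, spread the perturbation over many levels:
$$j_0=2,\qquad K=\Big\lfloor\frac{\log_2(T/d)}{8a+8}\Big\rfloor,\qquad\Delta_j=2^{j(a+1)}\sqrt{\frac d{TK}}.$$
Here $\Delta_*\lesssim(T/d)^{-3/8}$, so $K\ge1$ and $\Delta_*\le\beta/4$ once $T/d$ is large. We have $A=\sqrt{TdK}\asymp\rho(T,d)$. The second quantity in (4) equals $d$, because $h+1=2(a+1)$. The third is $\lesssim dK^{3/2}(T/d)^{-1/4}\lesssim d$. ∎

### 2.4 Algorithm for Obtaining Minimax Regret

The learner may ignore labels, so assume $k\le n$. Then $k\le\kappa$. Cuts $k,\dots,\kappa-1$ are inactive, so shuffling positions $k,\dots,\kappa$ does not change the gain.

A document of quantile $u$ is placed at position $j$ with probability
$$\pi_j(u)=\binom{m-1}{j-1}(1-u)^{j-1}u^{m-j}.$$
After a uniform shuffle of positions $k,\dots,\kappa$, it is revealed with probability
$$Q(u)=\sum_{j<k}\pi_j(u)+\frac1{\kappa-k+1}\sum_{j=k}^{\kappa}\pi_j(u).$$
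This is $u^h$ times a polynomial that is positive on $[0,1]$. Hence
$$Q(u)\asymp u^h,\qquad|Q'(u)|\lesssim u^{h-1}.\tag{5}$$

We state the algorithm in a form that Section 3 can reuse. It is given offsets $o_f=O(1)$ and an $O(1)$-Lipschitz function $\Psi$ with $|\Psi(u)|\lesssim u^a$. Its objective is
$$G_t(f)=o_f+\mathbb E_{x\sim\mu}\big[\eta_t(x)\Psi(u_f(x))\big].$$
Write $\vee$ for the maximum. The parameters are
$$\tau=(L/T)^{1/\max(2h+2,\ 3h-2a+1)},\qquad W=\int_0^1(u\vee\tau)^{-(h-2a)_+}\,du,\qquad\zeta=c\sqrt{\frac L{TW}},$$
where $c>0$ is a small constant.

---
**Algorithm 1: Ranking with Low-Quantile Exploration**

The first document drawn in each round is its *probe*. Rank arbitrarily for $t_0=\lceil L/\tau^2\rceil$ rounds. In each round $t>t_0$, with probe $x$ and probe label $y$:

1. Set $p_t(f)\propto\exp\big(\zeta\sum_{t_0<s<t}\hat G_s(f)\big)$ and draw $f_t\sim p_t$.
2. For each $f$, let $\hat u_f$ be the fraction of earlier probes that $f$ ranks below $x$.
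3. Set $\hat v=\big(\sum_fp_t(f)(\hat u_f\vee\tau)^h\big)^{1/h}$ and $\gamma=\tau^h\,\mathbb 1(\hat v\le2\tau)$.
4. With probability $\gamma$, *explore* by displaying $x$ first. Otherwise rank by $f_t$ and shuffle positions $k,\dots,\kappa$ uniformly.
5. Set $\hat q=\gamma+(1-\gamma)\sum_fp_t(f)Q(\hat u_f)$ and
$$\hat G_t(f)=o_f+\mathbb 1(y\text{ is revealed})\,y\,\Psi(\hat u_f)/\hat q.$$
---

**Proposition 3.** *For every $f\in\mathcal F$,*
$$t_0+\mathbb E\sum_{t>t_0}\Big(G_t(f)-G_t(f_t)+\mathbb 1(\text{round $t$ explores})\Big)\lesssim\rho(T,L).$$
*The bound also holds if the algorithm is run for fewer than $T$ rounds.*

### 2.5 Regret Bounds for PairwiseLoss, DCG and Precision@n

**Theorem 4.** *For every positional measure, Algorithm 1 has regret $\lesssim\rho(T,L)$ against every oblivious adversary. The minimax regret is therefore $\asymp\rho(T,L)$.*

**Proof.** Take $o_f=0$ and $\Psi=m\sum_{j\le n}(w_j-w_m)\pi_j$, a polynomial divisible by $u^a$. The expected gain of $f$ in round $t$ is $G_t(f)$ plus a term that does not depend on $f$. The ranker $f_t$ is independent of the current list and labels. The learner earns the gain of $f_t$ except in the first $t_0$ rounds and in exploration rounds, each of which costs at most $1$. Proposition 3 gives the upper bound. Theorem 2 with $d=\lfloor L\rfloor$ gives the lower bound. ∎

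DCG and PairwiseLoss give the table in Section 1. Precision@$n$ has $h=a$ and rate $\sqrt{TL}$. For DCG@$n$ with $k\le n<m$, the rate is $\sqrt{TL}$ exactly when $2n\le m+k$. When $2n\ge m+k+2$, its exponent satisfies
$$\frac1\alpha=\frac32+\frac{m-n+1}{2(n-k)}.$$
The ratio $(m-n+1)/(n-k)$ can be any rational in $(0,1)$, even with $k=1$. Thus every rational in $(1/2,2/3)$ occurs as an exponent.

Under its own hypotheses, Theorem 2 is tight for every measure it covers, including reciprocal rank and truncated NDCG.

**Corollary 5.** *Let $M$ be monotone. If the adversary is stationary and some member of $\mathcal F$ sorts by $\eta$, then regret $\lesssim\rho(T,L)$ is achievable.*

**Proof.** Apply Theorem 4 to $m^{-2}\sum_{j\text{ active}}\sum_{i\le j}r_i$, which has the same active cuts as $M$. This bounds the expected sum of the active deficits. Lemma 1 then bounds the regret under $M$. ∎

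**Discussion:** Random lists alone do not give the improvement. A label must also be independent of the other documents in its list. The place of exploration matters too: the contextual algorithm of Chaudhuri and Tewari (2017) explores with uniformly random rankings, and that rule loses a power of $T$ here.

**Proposition 6.** *Take $\mu$ and $\mathcal F$ from Theorem 2, and let $T\ge d$.*

*(i) If $h>a$ and label means may depend on the whole list, every learner has worst-case regret $\gtrsim T^{2/3}d^{1/3}$.*

*(ii) Let $h\ge2a+2$. Suppose a learner displays a uniformly random ranking with a fixed probability $\gamma$ in each round, independently of the list, and otherwise follows some member of $\mathcal F$. Its worst-case regret is $\gtrsim T^{\alpha'}d^{1-\alpha'}$, where $\alpha'=\frac{2h-2a-1}{3h-2a-1}>\alpha$.*

## 3 Online Ranking with Random Documents: Normalized Measures

Appendix B contains the proofs omitted from this section.

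### 3.1 Problem Setting

Throughout this section $M$ is strict and the adversary is stationary. No relation between $\mathcal F$ and $\eta$ is assumed.

**Theorem 7.** *There is a learner with regret $\lesssim\rho(T,L)+\sqrt{T\ln T}$. In particular, for $m-k\ge3$, the minimax regret of NDCG, AP and AUC against stationary adversaries is $\asymp\rho(T,L)$.*

### 3.2 Linearizing the Measure

A *curve* is a function $D(u)=\int_u^1e(v)\,dv$ with $e:[0,1]\to[0,1]$. An *item* drawn from $D$ is a pair $(U,Y)$, where $U$ is uniform on $[0,1]$ and $Y$ is binary with conditional mean $e(U)$. Let $\Phi(D)$ be the expected gain of $m$ independent items sorted by decreasing $U$. A ranker $f$ has the curve
$$D_f(u)=\mathbb E\big[y\,\mathbb 1(u_f(x)>u)\big],$$
and its expected gain per round is $V(f)=\Phi(D_f)$.

Now draw $m-2$ items from $D$, and let $r'$ and $r''$ be the labels of those above and below $u$, in order of decreasing $U$. Define
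$$\lambda_D(u)=m(m-1)\,\mathbb ES(r',r''),\qquad\lambda_{D_0,D_1}=\int_0^1\lambda_{(1-s)D_0+sD_1}\,ds.$$
By strictness, these functions take values in $[c_0,m^2]$ for a constant $c_0>0$.

**Lemma 8.** *Let $D_0,D_1$ be curves and $B=D_1-D_0$.*

*(i) If $B(0)=0$, then $\Phi(D_1)-\Phi(D_0)=\int_0^1\lambda_{D_0,D_1}B$.*

*(ii) For every $u$, $|\lambda_{D_1}(u)-\lambda_{D_0}(u)|\lesssim|B(0)|+|B(u)|+\|B\|_1$.*

Put
$$\Lambda=L+\log_2T,\qquad\ell=\lceil\sqrt{T\Lambda}\rceil,\qquad\varepsilon=\sqrt{\Lambda/\ell}.$$
We may assume $3\ell\le T$, since otherwise the upper bound in Theorem 7 is trivial.

The next lemma is a form of omniprediction. Its proof adapts the two-player method of Okoroafor et al. (2025) and Gibbs and Tibshirani (2025). The resulting ranker uses fresh random numbers for each document, which we again regard as part of the document.

**Lemma 9.** *From $2\ell$ independent labelled documents one can construct a ranker $g$ such that, with probability $1-O(1/T)$,*
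$$D_f(u)\le D_g(u)+C_1\varepsilon\qquad\text{for all }f\in\mathcal F\text{ and }u\in[0,1],$$
*where $C_1$ is an absolute constant.*

### 3.3 Algorithm and Regret Bounds

---
**Algorithm 2: Ranking for Normalized Measures**

1. Display the probe first for $3\ell$ rounds. Build $g$ from the first $2\ell$ labelled probes.
2. For each $f\in\mathcal F\cup\{g\}$, sort the last $\ell$ probes from worst to best under $f$. Let $\hat e_f$ equal the $i$th label on $((i-1)/\ell,i/\ell]$, and let $\hat D_f$ be the corresponding curve. Put $\hat B_f=\hat D_f-\hat D_g$ and $\hat\lambda_f=\lambda_{\hat D_g,\hat D_f}$.
3. Keep $\mathcal F'=\{f\in\mathcal F\cup\{g\}:\|\hat B_f\|_1\le C_2\varepsilon\}$, where $C_2=4+C_1+m^2C_1/c_0$.
4. For the remaining rounds, run Algorithm 1 on $\mathcal F'$, with $L+1$ in place of $L$ and
$$\Psi(u)=\int_0^u\hat\lambda_g,\qquad o_f=\int_0^1(\hat\lambda_f-\hat\lambda_g)\hat B_f.$$
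---

**Proof of Theorem 7.** *Estimating the curves.* Condition on $g$. For each $f\in\mathcal F\cup\{g\}$, apply DKW to the values of $u_f(x)$ and of $y\,u_f(x)$ on the last $\ell$ probes. Let $H_f$ be the empirical distribution function of the former. With probability $1-O(1/T)$, for all $f$ and $u$,
$$|H_f(u)-u|\le\varepsilon,\qquad|\hat D_f(H_f(u))-D_f(u)|\le\varepsilon.$$
Curves are $1$-Lipschitz, so $\|\hat D_f-D_f\|_\infty\le2\varepsilon$. We assume this event and that of Lemma 9. Their failure adds $O(1)$ to the regret.

Write $B_f=D_f-D_g$ and $\lambda_f=\lambda_{D_g,D_f}$. Then $\|B_f-\hat B_f\|_\infty\le4\varepsilon$ and $B_f(0)=\hat B_f(0)=0$. Lemma 8(i) gives $V(f)-V(g)=\int\lambda_fB_f$.

*Discarded rankers are no better than $g$.* If $f\notin\mathcal F'$, then $\|B_f\|_1>(C_2-4)\varepsilon$. The positive part of $B_f$ has integral at most $C_1\varepsilon$. Hence
$$V(f)-V(g)\le m^2C_1\varepsilon-c_0(C_2-4-C_1)\varepsilon=0.$$
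It therefore suffices to compete with $\mathcal F'$.

*On $\mathcal F'$ the objective of Algorithm 1 is accurate to second order.* For $f\in\mathcal F'$ we have $\|B_f\|_1\lesssim\varepsilon$. Lemma 8(ii) gives
$$\|\lambda_f-\hat\lambda_f\|_\infty\lesssim\varepsilon,\qquad\|\hat\lambda_f-\hat\lambda_g\|_1\lesssim\|\hat B_f\|_1\lesssim\varepsilon.$$
The objective is $G(f)=o_f+\int\hat\lambda_gD_f$, and $o_g=0$. Therefore
$$\big(V(f)-V(g)\big)-\big(G(f)-G(g)\big)=\int(\lambda_f-\hat\lambda_f)B_f+\int(\hat\lambda_f-\hat\lambda_g)(B_f-\hat B_f)=O(\varepsilon^2).$$

*Total regret.* The function $\Psi$ and the offsets satisfy the requirements of Section 2.4 with $a=1$. By Proposition 3, the regret is
$$\lesssim\ell+T\varepsilon^2+\rho(T,L)\lesssim\sqrt{T\Lambda}+\rho(T,L)\lesssim\rho(T,L)+\sqrt{T\ln T}.$$
Finally, $\ln T\le L\ln(eT/L)$, and $\rho(T,L)\gtrsim\sqrt{TL\ln(eT/L)}$ when $m-k\ge3$. In that range the last term is absorbed, and Theorem 2 gives the matching lower bound. ∎

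The bounds extend to all linear scoring functions, the type of comparator used by Chaudhuri and Tewari (2017).

**Corollary 10.** *Let $\mathcal F$ consist of all linear rankers on $\mathbb R^d$, where $d,T\ge2$ and $d\log_2T\le T$. In the setting of Theorem 4 or Theorem 7, the minimax regret lies between constant multiples of $\rho(T,d)$ and $\rho(T,d\log_2T)$.*

## 4 Conclusion and Future Directions

With independent documents, every fixed positional measure has a regret exponent strictly below $2/3$. The exponent is determined by the list length and two positions: where the learner starts to pay for a judgment, and where the measure stops depending on the order. Under stationary relevance, NDCG, AP and AUC have the same exponent as DCG.

Some questions remain open.

* For normalized measures with $m-k\le2$ and no optimal ranker in the class, our bounds differ by a factor of at most $\sqrt{\log T}$. Can it be removed?
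* What is the rate for normalized measures when documents are random but relevance changes adversarially?
* What is the sharp dependence on $m$?
* Can the same exponents be reached efficiently, given an optimization oracle for $\mathcal F$?

## References

S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.

G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

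S. Chaudhuri and A. Tewari. Online learning to rank with top-k feedback. *JMLR* 18(103), 2017. arXiv:1608.06408.

S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014.

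P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.

Y. Wang et al. A theoretical analysis of NDCG type ranking measures. *COLT*, 2013.

M. Zhang and A. Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.

## Appendix A

This appendix completes Section 2. The first lemma controls the estimated quantiles by a standard peeling argument.

**Lemma 11.** *Let $t>t_0$ and $\delta_t=\sqrt{L/(t-1)}$, so that $\delta_t\le\tau$. Let $H_f$ be the empirical distribution function of $u_f$ on the first $t-1$ probes, and put*
$$Z_t=1+\max_{f}\sup_{u\in[0,1]}\frac{|H_f(u)-u|}{\delta_t\,(u\vee\tau)^{1/4}}.$$
*Each moment of $Z_t$ is bounded by a constant that depends only on its order.*

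**Proof.** Fix $f$, a scale $s=2^{-j}\in[\tau,1]$ and $\xi\ge L$. Write $H=H_f$ and $t'=t-1$. Given the number of samples in $[0,s]$, those samples are independent and uniform there. Bernstein's inequality and DKW show that, except with probability $4e^{-\xi}$,
$$|H(s)-s|\le\sqrt{\frac{2s\xi}{t'}}+\frac\xi{t'},\qquad\sup_{u\le s}\Big|H(u)-\frac usH(s)\Big|\le\sqrt{\frac{H(s)\xi}{2t'}}.$$
Since $\delta_t\le\sqrt s$, these imply
$$\sup_{u\le s}|H(u)-u|\lesssim\sqrt{s\xi/t'}+\xi/t'\le2\delta_t\sqrt s\,\xi/L.$$
Take $\xi=L+j+z$ with $z\ge0$. As $(1+j)2^{-j/4}$ is bounded, the right side is $\lesssim(1+z)\delta_ts^{1/4}$. Every $u$ has a scale with $u\vee\tau\le s<2(u\vee\tau)$. A union bound over $f$ and $j$ gives $\Pr(Z_t>C(1+z))\le7e^{-z}$ for an absolute constant $C$. ∎

**Proof of Proposition 3.** Fix $t>t_0$ and condition on the past, which determines $p=p_t$ and $Z_t$. Write $\mathbb E_t$ for the conditional expectation. The symbol $\lesssim_Z$ hides a factor $CZ_t^C$ with $C=O(1)$. By Lemma 11, such a factor has bounded expectation.

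For the probe $x$, put $\bar u_f=u_f(x)\vee\tau$ and $v=(\sum_fp(f)\bar u_f^h)^{1/h}\ge\tau$. For every $e\ge0$,
$$\sum_fp(f)\bar u_f^{\,e}\le v^{\min(e,h)},\qquad\mathbb E_t\,v^{-e}\le\int_0^1(u\vee\tau)^{-e}\,du.\tag{6}$$
The first bound follows from the power mean inequality and $\bar u_f\le1$. For the second, Jensen's inequality gives $v^{-e}\le\sum_fp(f)\bar u_f^{-e}$, and each $u_f(x)$ is uniform.

Almost surely $\hat u_f=H_f(u_f(x))$, so
$$|\hat u_f-u_f(x)|\le Z_t\delta_t\bar u_f^{1/4}\le Z_t\tau.$$
Thus $\hat u_f\vee\tau$ and $\bar u_f$ are within a factor $2Z_t$ of each other. The same holds for $\hat v$ and $v$.

*Observation probability.* Given $(x,y)$, the probe is revealed with probability
$$q=\gamma+(1-\gamma)\sum_fp(f)Q(u_f(x)).$$
We claim that $\hat q\gtrsim\hat v^h$. If $\hat v\le2\tau$, this holds because $\hat q\ge\gamma=\tau^h$. Otherwise $\gamma=0$, and (5) gives
$$\hat q\gtrsim\sum_fp(f)\hat u_f^h\ge\hat v^h-\tau^h\ge\hat v^h/2.$$
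By (5) and (6), we also have $|q-\hat q|\lesssim_Z\delta_t\sum_fp(f)\bar u_f^{h-3/4}\le\delta_tv^{h-3/4}$. Consequently
$$|q/\hat q-1|\lesssim_Z\delta_tv^{-3/4}\le1.\tag{7}$$

*Bias.* The function $\Psi$ is bounded and Lipschitz. By (6) and (7), for every $f$,
$$|\mathbb E_t\hat G_t(f)-G_t(f)|\lesssim_Z\delta_t\big(1+\mathbb E_tv^{-3/4}\big)\le5\delta_t.$$

*Second moment.* Using $|\Psi(u)|\lesssim u^a$, together with (6) and (7),
$$\mathbb E_t\langle p,\hat G_t^2\rangle\lesssim1+\mathbb E_t\Big[\frac q{\hat q^2}\sum_fp(f)\hat u_f^{2a}\Big]\lesssim_Z1+\mathbb E_tv^{-(h-2a)_+}\le2W.$$

*Exploration.* By Markov's inequality and (6) with $e=2$,
$$\mathbb E_t\gamma\le\tau^h\,\mathbb E_t(2\tau/\hat v)^2\lesssim_Z\tau^{h+2}\,\mathbb E_tv^{-2}\le2\tau^{h+1}.$$

*Step size.* We always have $|\hat G_t(f)|\lesssim\tau^{-h}$, because $\hat v\ge\tau$. If $h\le2a+1$, then $L/(TW)\le\tau^{2h+2}$. If $h\ge2a+2$, then $W\ge\tau^{2a+1-h}$, so $L/(TW)\le\tau^{4h-4a}\le\tau^{2h}$. In both cases $\zeta\le c\tau^h$, and (1) applies for small $c$.

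*Summation.* Taking expectations in (1), the quantity in the proposition is
$$\lesssim t_0+\sum_{t>t_0}\delta_t+\sqrt{TLW}+T\tau^{h+1}.$$
The first two terms are $\lesssim\sqrt{TL}$, since $\tau\ge(L/T)^{1/4}$. For the other two there are three cases.

* If $h\le2a$, then $W=1$ and $T\tau^{h+1}=\sqrt{TL}$.
* If $h=2a+1$, then $W=1+\ln(1/\tau)\le\ln(eT/L)$ and $T\tau^{h+1}=\sqrt{TL}$.
* If $h\ge2a+2$, then $W\le2\tau^{2a+1-h}$, so $\sqrt{TLW}\lesssim T\tau^{h+1}=T^\alpha L^{1-\alpha}$. ∎

**Proof of Proposition 6.** We use the construction of Theorem 2 with $K=1$.

(i) Take $j_0=2$ and $\Delta_*=\frac1{16}(d/T)^{1/3}$. Apply the perturbation $\Delta_*s\theta_b$ only on lists with at least $\kappa$ documents of level $1$. The first term of (2) then disappears. Since $n-1\ge\kappa$, lists in $E_2$ are still perturbed, so (3) holds with $A\asymp T^{2/3}d^{1/3}$. As $\Delta_*^2A\asymp d$, we conclude as before that $\bar R\gtrsim A$.

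(ii) Choose a dyadic $u\le1/4$ with $u\asymp(d/T)^{1/(3h-2a-1)}$, so that $Tu^h\asymp T^{\alpha'}d^{1-\alpha'}$.

If $\gamma\ge u^h$, take $j_0=2$. A uniformly random ranking then has expected shortfall $\gtrsim1$ by Lemma 1, so the regret is $\gtrsim Tu^h$.

If $\gamma<u^h$, take $2^{-j_0}=u$ and $\Delta_*=u^{h-a-1}/16$. Every member of $\mathcal F$ sorts by level. A contested label is therefore revealed with probability $\lesssim u^{h+1}+\gamma u\le2u^{h+1}$ per round. Hence $\bar I\lesssim Tu^{h+1}\Delta_*^2\asymp d$, and (3) gives $\bar R\gtrsim Tu^{a+1}\Delta_*\asymp Tu^h$. ∎

## Appendix B

This appendix completes Section 3.

**Proof of Lemma 8.** Let $e_0,e_1$ be the functions defining $D_0,D_1$.

(i) Put $D_s=(1-s)D_0+sD_1$, and draw $m-1$ items from $D_s$. Let $X(u)$ be the gain after inserting the item $(u,1)$ minus the gain after inserting $(u,0)$. The law of an item is affine in $s$, so
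$$\frac d{ds}\Phi(D_s)=m\int_0^1\mathbb EX(u)\,(e_1-e_0)(u)\,du.$$
The function $X$ changes only when $u$ passes another item. Let $r',r''$ be the remaining labels above and below that item.

If its label is $0$, then $X$ changes from $M(r',0,1,r'')-M(r',0,0,r'')$ to $M(r',1,0,r'')-M(r',0,0,r'')$. If its label is $1$, then $X$ changes from $M(r',1,1,r'')-M(r',1,0,r'')$ to $M(r',1,1,r'')-M(r',0,1,r'')$. In both cases the jump is $S(r',r'')$. Hence
$$m\,\mathbb EX(u)=m\,\mathbb EX(0)+\int_0^u\lambda_{D_s}.$$
The constant term contributes a multiple of $B(0)=0$. By Fubini's theorem, the derivative equals $\int\lambda_{D_s}B$. Integrating over $s$ proves (i).

(ii) Change the laws of the $m-2$ items from $D_0$ to $D_1$ one at a time. Each step changes $\mathbb ES(r',r'')$ by $\int_0^1\chi(v)(e_1-e_0)(v)\,dv$. Here $\chi(v)$ is the expected effect on $S$ of raising the label of that item from $0$ to $1$ when it lies at $v$.

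We have $|\chi|\le1$. Moving the item from $v$ to $v'$ on the same side of $u$ changes nothing unless another item lies in between. So $\chi$ is $2m$-Lipschitz on each side of $u$. Integrate by parts on $[0,u]$ and $[u,1]$, using $B'=e_0-e_1$ and $B(1)=0$. The change is at most $|B(0)|+2|B(u)|+2m\|B\|_1$ in absolute value. ∎

**Proof of Lemma 9.** *A finite family of sets.* For each $f$ and each of the first $\ell$ documents, form the set of documents that $f$ ranks above it. Let $\mathcal A$ consist of these sets, together with $\emptyset$ and $\mathcal X$. By DKW, with probability $1-O(1/T)$, for every $f$ and $u$ some $A\in\mathcal A$ differs from $\{u_f>u\}$ on a set of probability at most $2\varepsilon$. Condition on such a family.

*A game.* Scores take values $z\in\{0,\dots,\ell-1\}$. For $j\in\{0,\dots,\ell\}$ and $A\in\mathcal A$, define
$$\phi_{j,A}(x,y,z)=(y-j/\ell)\big(\mathbb 1_A(x)-\mathbb 1(z\ge j)\big)\in[-1,1].$$
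Fix $x$. If $y$ has mean $e$, the score $z=\min(\lfloor\ell e\rfloor,\ell-1)$ makes every $\phi_{j,A}$ nonpositive in expectation. By the minimax theorem, for any distribution on the pairs $(j,A)$ there is a distribution of $z$ under which the average of the $\phi_{j,A}$ has nonpositive expectation for both $y=0$ and $y=1$. This defines a randomized scoring rule. It can be chosen to depend on $x$ only through $(\mathbb 1_A(x))_{A\in\mathcal A}$.

Process the second $\ell$ documents in order, running exponential weights on the pairs $(j,A)$. At step $i$, use the scoring rule for the current weights, and give $(j,A)$ the gain $\mathbb E_z\phi_{j,A}(x_i,y_i,z)$. The weighted gain is never positive. The logarithm of the number of pairs is $O(\Lambda)$. So (1), with $\zeta=\varepsilon\le1$, bounds the total gain of every pair by $O(\ell\varepsilon)$.

Let $g$ score each new document by one of these $\ell$ rules, chosen uniformly, and break ties with a fresh uniform number. Rule $i$ is determined before $(x_i,y_i)$ is drawn. Azuma's inequality and a union bound show that, with probability $1-O(1/T)$,
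$$\mathbb E\big[(y-j/\ell)\mathbb 1(g\ge j)\big]\ge\mathbb E\big[(y-j/\ell)\mathbb 1_A\big]-O(\varepsilon)\qquad\text{for all }j,A.\tag{8}$$

*Comparing the curves.* Let $\nu_j=\Pr(g\ge j)$, so that $\nu_0=1$ and $\nu_\ell=0$. We have $D_g(1-\nu_j)=\mathbb E[y\,\mathbb 1(g\ge j)]$. Because ties are broken at random, $D_g$ is linear between consecutive points $1-\nu_j$.

Fix $f$ and $u$. Applying (8) to a set $A$ that approximates $\{u_f>u\}$ gives, for every $j$,
$$D_g(1-\nu_j)\ge D_f(u)+\frac j\ell\big(\nu_j-(1-u)\big)-O(\varepsilon).$$
Write $1-u$ as a convex combination of some $\nu_j$ and $\nu_{j+1}$, and take the same combination of the two inequalities. The middle terms sum to at least $-1/\ell\ge-\varepsilon$. Hence $D_g(u)\ge D_f(u)-O(\varepsilon)$, with an absolute constant. ∎

**Proof of Corollary 10.** The lower bound is Theorem 2 with $d-1$ blocks.

For the upper bound, put $L_0=d\log_2T$ and $\ell_0=\lceil\sqrt{TL_0}\rceil$. In each of the first $\ell_0$ rounds, record the difference of the first two feature vectors. Keep one weight vector for each pattern of signs in $\{-,0,+\}^{\ell_0}$ that linear functions produce on these differences. Sauer's lemma, applied to the positive and negative sides separately, leaves at most $(\ell_0+1)^{2d}=2^{O(L_0)}$ representatives.

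The sets on which two linear functions have different signs form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-1/T$, every such set that misses the sample has probability $O(L_0/\ell_0)$. On that event, every linear ranker agrees with its representative on all pairs in a fresh list, except with probability $O(L_0/\ell_0)$.

Apply Theorem 4 or Theorem 7 to the representatives. (If the logarithm of their number exceeds $T$, then $L_0\asymp T$ and the claim is trivial.) The regret is
$$\lesssim\ell_0+TL_0/\ell_0+\rho(T,L_0)+\sqrt{T\ln T}\lesssim\rho(T,L_0).\qquad∎$$
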